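\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\indi}{\mathbb{I}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}
\title{Recovering the extremal index from a periodically controlled sequence with imputed values: minimax rates and a critical recording probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

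\begin{quote}
{\bf Abstract:} A stationary sequence is recorded surely at the multiples of $T\geq 2$ and, independently, with probability $p$ at every other instant, the missing values being imputed. We determine how precisely its extremal index can be recovered. The sequence ranges over a class of $\beta$-mixing sequences without ties, whose cluster sizes have a bounded second moment and which satisfy a second order condition of known order $\rho\in(0,1)$. For every $T$ and $p$ we find the minimax risk up to constant factors. If $p\geq (T-1)/(2T-1)$, it is of order $n^{-\rho/(2\rho+1)}$, as with complete data. Below this critical value it is of order $\{n(\log n)^{(T+4)\Lambda-2}\}^{-\rho/(2\rho\Lambda+1)}$, where $\Lambda=(T-1)(1-p)/(Tp)$. The optimal estimator requires neither $p$ nor the marginal distribution. For any periodic schedule of known positive recording probabilities we find the power of $n$ in the risk over the same class. The complete data rate is attainable if and only if the harmonic mean of these probabilities is at least $1/2$.
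\end{quote}

\section{Introduction and preliminary results}

Long environmental and industrial records nearly always have gaps, which are often filled before the data are analysed. For the study of extremes this is not harmless. A cluster of high values may fall entirely into the gaps, and an imputed value may repeat a high observation. Both effects change the extremal index, the parameter that measures clustering and links return levels to the marginal distribution.

The effect of failures on extremes has been described for many models. Weissman and Cohen (1995) treated independent failures, Robinson and Tawn (2000) deterministic sub-sampling, and Hall and H\"usler (2006) dependent failures. Ferreira and Ferreira (2022) replaced each lost value by the last available one. These works mainly go from the underlying sequence to the damaged one. A practitioner has to go the other way, since the risk comes from the underlying sequence. The usual estimators of the extremal index (Hsing 1993; Ferro and Segers 2003; Robert {\it et al.} 2009; Berghaus and B\"ucher 2018) are designed for complete data, and we know of no result on the best precision attainable from an incomplete record.

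We study this question for the model of Ferreira, Martins and Temido (2019). Let $\{X_n\}_{n\in\Z}$ be a positive stationary sequence with continuous marginal distribution function $F$, and write $\Fb=1-F$. Let $\{U_n\}_{n\in\Z}$ be independent Bernoulli variables, independent of $\{X_n\}$, with $U_n=1$ when $T$ divides $n$ and $P(U_n=1)=p\in(0,1)$ otherwise. One observes $Y_0=X_0$ and
\begin{equation}\label{model}
Y_n=U_nX_n+(1-U_n)\bigvee_{j=\left[\frac{n-1}{T}\right]T}^{n-1}U_jX_j,\qquad n\geq 1,\quad T\geq 2,
\end{equation}
where $[\cdot]$ is the integer part. Those authors computed the extremal index $\theta_{\bf Y}$ of $\{Y_n\}$ under local dependence conditions. Their examples show that the formula cannot be inverted to give the extremal index $\theta$ of $\{X_n\}$.

\begin{example}\label{ex1}
Take $T=2$. For a moving maxima sequence with $\theta=1/2$, Ferreira {\it et al.} (2019) find $\theta_{\bf Y}=1/2$. For a max-autoregressive (ARMAX) sequence they find $\theta_{\bf Y}=\theta-\theta^2(1-p)/2$, which equals $1/2$ for some $\theta>1/2$. Hence $\theta_{\bf Y}$, $p$ and $T$ do not determine $\theta$.
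\end{example}

Our goal is to find the smallest error with which $\theta$ can be estimated from the whole sample $Y_0,\ldots,Y_n$. Let $M_{1,r}=\bigvee_{j=1}^rX_j$. Let $\beta(j)$ be the total variation distance between the joint law of $(X_i)_{i\leq 0}$ and $(X_i)_{i\geq j}$ and the product of their laws. Fix
$$0<\rho<1,\qquad a\geq \max\{2,1/(1-\rho)\},\qquad K\geq K_0,$$
where $K_0$ is the absolute constant of Lemma \ref{storm}. We denote by $\cC$ the class of sequences $\{X_n\}$ as above that have no ties, {\it i.e.} $P(X_0=X_j)=0$ for $j\geq1$, and satisfy, for some $\theta\in[0,1]$ and all $u$ with $\Fb(u)>0$,
\begin{itemize}
\item[(C1)] $\beta(j)\leq Kj^{-a}$ for all $j\geq 1$;
\item[(C2)] $\sum_{j=1}^rP(X_j>u\mid X_0>u)\leq K(1+r\Fb(u))$ for all $r\geq 1$;
\item[(C3)] $|P(M_{1,r}\leq u\mid X_0>u)-\theta|\leq Kr\Fb(u)$ for all $r\geq \Fb(u)^{\rho-1}$.
\end{itemize}
Condition (C2) bounds the second moment of the cluster size. Condition (C3) is a second order condition, which allows a bias of order $\Fb(u)^\rho$ at level $u$. Under (C1), if $n\Fb(u_n)\to\tau>0$ and $r_n=[n/\log n]$, then $P(M_{1,n}\leq u_n)-\exp\{-nP(X_0>u_n\geq M_{1,r_n})\}\to0$ (O'Brien 1987). So the number $\theta$ in (C3) is the extremal index. No condition $D^{(s)}(u_n)$ of fixed order $s$ is imposed. Each ARMAX sequence with Fr\'echet margins belongs to $\cC$ when $K$ is large enough.

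Since there are no ties, $U_n=0$ holds almost surely exactly when $Y_n$ equals the maximum of the $Y_j$ with $[(n-1)/T]T\leq j<n$. Therefore $(Y_0,\ldots,Y_n)$ and
$$O_n=(U_j,U_jX_j)_{0\leq j\leq n}$$
are functions of each other. We work with $O_n$, and this lets us treat any {\it schedule} $(p_0,\ldots,p_{T-1})\in(0,1]^T$, $T\geq2$. Here the $U_j$ are independent with $P(U_j=1)=p_j$, the index of $p_j$ being read modulo $T$. Model (\ref{model}) has schedule $(1,p,\ldots,p)$, and complete data have schedule $(1,\ldots,1)$. The minimax risk is
$$R_n=\inf_{\widehat\theta}\ \sup_{\{X_j\}\in\cC}E|\widehat\theta(O_n)-\theta| .$$
Define the odds of a failure and their mean by
$$\lambda_s=\frac{1-p_s}{p_s},\qquad \lambda=(\lambda_0,\ldots,\lambda_{T-1}),\qquad \Lambda=\frac1T\sum_{s=0}^{T-1}\lambda_s,$$
so that $1/(1+\Lambda)$ is the harmonic mean of the $p_s$. Put
\begin{equation}\label{psi}
\psi_n=\begin{cases}
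n^{-\rho/(2\rho+1)}, & \Lambda\leq 1,\\[1mm]
\left\{n(\log n)^{(T+4)\Lambda-2}\right\}^{-\rho/(2\rho\Lambda+1)}, & \Lambda>1.
\end{cases}
\end{equation}
Our main result, Theorem \ref{main}, states that in model (\ref{model})
$$R_n\asymp\psi_n\qquad\text{for all } T\geq2 \text{ and } p\in(0,1).$$
In particular, the complete data rate is attainable if and only if $p\geq (T-1)/(2T-1)$. For a general schedule we obtain $R_n\asymp \psi_n$ when $\Lambda\leq 1$, and also when the schedule is {\it regular}. By this we mean that the $T$ cyclic shifts of $\lambda$ are linearly independent and no $p_s$ equals $1/2$. For the remaining schedules our bounds differ by a power of $\log n$.

The closest earlier results lie outside extreme value theory. Counting the clusters that left no trace is a problem of unseen species (Good and Toulmin 1956; Orlitsky {\it et al.} 2016). For independent binary strings whose bits are all retained with the same probability, Moitra and Saks (2013), De {\it et al.} (2017) and Polyanskiy {\it et al.} (2017) used one complex variable to study the recovery of their distribution. The last of these papers found the rate up to logarithms, with a transition at probability $1/2$, and Polyanskiy and Wu (2019) did the same for species problems. From these two papers we take the M\"obius change of variable, the use of a strip and the type of generating function used in Lemma \ref{coef}. For unequal sampling rates, Raghunathan {\it et al.} (2017) gave a Good--Toulmin estimator whose error bound is governed by the analogue of $\max_s\lambda_s$. In model (\ref{model}) such an exponent would gain nothing from the control.

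The new point here is that stationarity replaces the largest odds by the mean odds. A given cluster is observed in only one phase of the schedule, but clusters of the same shape occur equally often in all $T$ phases. We combine the phases by the classical convexity of holomorphic functions on tube domains, and we show that no better combination exists.

Section 2 constructs the estimator and bounds its risk, also when $p$ is unknown. Section 3 gives the lower bound and the main theorem. Unless stated otherwise, $C$ denotes constants that depend only on $\rho$, $a$, $K$ and the schedule, and $x_n\asymp y_n$ means $C^{-1}\leq x_n/y_n\leq C$ for large $n$.

\section{Extremal index estimation}

\subsection{Cluster weights}

We describe the exceedances of a level in a block by the vector $k\in\N^T$ of their numbers in the $T$ residue classes, and write $|k|=\sum_sk_s$. The recorded exceedances then form a vector $\Bin(k)$ with independent $\Bin(k_s,p_s)$ coordinates. For a function $f$ on $\N^T$ let
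$$\cA f(k)=\frac1T\sum_{\sigma}Ef(\Bin(\sigma k)),$$
where $\sigma$ runs over the $T$ cyclic shifts of the coordinates. We call a real function $f$ a {\it $(b,B,L)$-weight} if
\begin{equation}\label{weight}
|\cA f(k)-\indi\{k\neq0\}|\leq b|k|^2\quad\text{and}\quad |f(l)|\leq B\min\{|l|,L\}\qquad\text{for all }k,l\in\N^T .
\end{equation}

Weights will be built as follows. Let $z(w)=(w-1)/(w+1)$, so that $|z(w)|\leq1$ for $\re w\geq0$, and let
$$G_k(w)=\frac1T\sum_\sigma\prod_{s=0}^{T-1}z(w_s)^{(\sigma k)_s}.$$
The function $G_k$ is invariant under cyclic shifts of $w$, and $G_k(\one)=\indi\{k=0\}$ for $\one=(1,\ldots,1)$. Since $1-p_s+p_sz(\ii p_sy)=z(\lambda_s+\ii y)$, the operator $\cA$ maps the function $l\mapsto\prod_sz(\ii p_sy_s)^{l_s}$ to $k\mapsto G_k(\lambda+\ii y)$.

Suppose that two finite complex measures $\mu_0,\mu_1$ on $\R^T$ satisfy
\begin{equation}\label{rep}
G_k(\one)=\int G_k(\ii y)\,\mu_0(dy)+\int G_k(\lambda+\ii y)\,\mu_1(dy)\qquad\text{for all }k,
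\end{equation}
and put
\begin{equation}\label{hdef}
h_0(k)=\int G_k(\ii y)\,\mu_0(dy),\qquad h_1(l)=\int\prod_sz(\ii p_sy_s)^{l_s}\,\mu_1(dy).
\end{equation}
Then $\cA h_1(k)=\indi\{k=0\}-h_0(k)$ and $h_1(0)=1-h_0(0)$. Hence
\begin{equation}\label{fdef}
f=\re\{h_1(0)-h_1\}\quad\text{satisfies}\quad \cA f(k)-\indi\{k\neq0\}=\re\{h_0(k)-h_0(0)\}.
\end{equation}
In particular, $f$ is a $(2\|\mu_0\|,2\|\mu_1\|,1)$-weight, where $\|\cdot\|$ is the total variation norm.

\begin{lemma}\label{w1}
{\bf a)} If $\Lambda\leq1$, there is a $(0,2,1)$-weight.

\noindent{\bf b)} If $\Lambda>1$, there is a $(2e^{-Tt},2e^{T(\Lambda-1)t},1)$-weight for every $t\geq0$.
\end{lemma}

\begin{proof}
Consider the functions $H$ that are holomorphic on $\{\re w_s>-1\text{ for all }s\}$ and bounded when $\re w$ stays in a compact subset of $[0,\infty)^T$. Let $x$ lie in the convex hull of $x^1,\ldots,x^J\in[0,\infty)^T$. We claim that there is a probability measure $\mu$ on $\bigcup_j(x^j+\ii\R^T)$ such that $H(x)=\int H\,d\mu$ for all these $H$.

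We use induction on $J$. Apart from trivial cases, $x=(1-\gamma)x'+\gamma x^J$, with $0<\gamma<1$ and $x'$ in the hull of the first $J-1$ points. The function $\zeta\mapsto H(x'+\zeta(x^J-x'))$ is bounded and holomorphic on the strip $0\leq\re\zeta\leq1$. Its value at $\gamma$ is therefore its average over the two boundary lines with respect to harmonic measure. On the right line the argument of $H$ has real part $x^J$. On the left line it has real part $x'$, and there we apply the measure that represents $x'$ to imaginary translates of $H$. This proves the claim.

If $\Lambda\geq1$, then
\begin{equation}\label{bary}
\one=\Big(1-\frac1\Lambda\Big)\,0+\frac{1}{T\Lambda}\sum_\sigma\sigma\lambda
\end{equation}
is a convex combination, from which the vertex $0$ can be omitted when $\Lambda=1$. Apply the claim to $H(w)=G_k(w)\exp\{t\sum_s(w_s-1)\}$. This function is cyclically invariant, so the mass on each $\sigma\lambda+\ii\R^T$ can be moved to $\lambda+\ii\R^T$. Absorbing the exponential factor into the measures gives (\ref{rep}) with $\|\mu_0\|\leq e^{-Tt}$ and $\|\mu_1\|\leq e^{T(\Lambda-1)t}$, and with $\mu_0=0$ if $\Lambda=1$. This proves b), and a) for $\Lambda=1$.

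If $\Lambda<1$, let $\gamma=(1+\Lambda)/2$. The schedule $(\gamma p_s)$ has mean odds $1$, so it has a $(0,2,1)$-weight $f'$. Let $f(l)$ be the expectation of $f'$ at independent $\Bin(l_s,\gamma)$ variables. Then $f$ is a $(0,2,1)$-weight for $(p_s)$.
\end{proof}

\begin{example}
Return to $T=2$ in (\ref{model}) and take the critical value $p=1/3$, so that $\lambda=(0,2)$. The Good--Toulmin weight $1-\prod_s(-\lambda_s)^{l_s}$ grows like $2^{l_1}$ when $l_0=0$. The proof above needs a single strip and gives the bounded weight
$$f(l_0,l_1)=1-(-1)^{l_0+l_1}\int_0^\infty\frac{\cos\{2l_0\arctan y-2l_1\arctan(y/3)\}}{\cosh(\pi y/2)}\,dy .$$
For instance, $f(1,0)=2\log2$ and $f(0,1)=6(1-\log 2)$. An isolated exceedance receives the mean weight $\frac12f(1,0)+\frac16f(0,1)=1$. The weight is biased in each of the two phases, and the two biases cancel.
\end{example}

To obtain the exact power of the logarithm we need cancellation in the integrals (\ref{hdef}). We use van der Corput's lemma (Stein 1993, Chapter VIII, Section 1.2). It states that if $\Phi$ is real and smooth and $|\Phi^{(j)}|\geq M>0$ on an interval, where either $j=2$, or $j=1$ and $\Phi'$ is monotone, then on that interval $|\int ge^{\ii\Phi}|\leq CM^{-1/j}(\sup|g|+\int|g'|)$ for smooth $g$, with $C$ absolute.

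\begin{lemma}\label{osc}
Let $\varphi$ be a Schwartz function on $\R^T$, let $\gamma_s\in(0,1]$, and for $t\geq1$ put
$$I(k)=\int\varphi(y)\prod_{s=0}^{T-1}\big\{y_s\,z(\ii\gamma_sy_s)^{k_s}e^{\ii ty_s}\big\}\,dy .$$
Then $|I(k)-I(0)|\leq Ct^{-T/2}\min\{1,|k|^2/t^2\}$ for all $k\in\N^T$. The constant depends only on $T$, a lower bound for the $\gamma_s$ and finitely many Schwartz seminorms of $\varphi$.
\end{lemma}

\begin{proof}
After rescaling we may take $\gamma_s=1$, with a frequency $t_s\geq t$ in the $s$th factor. Since $z(\ii y)=-e^{-2\ii\arctan y}$, that factor is $\pm y_se^{\ii\Phi_s(y_s)}$, where $\Phi_s(y)=t_sy-2k_s\arctan y$. We first show that
\begin{equation}\label{prim}
\Big|\int_0^xye^{\ii\Phi_s(y)}dy\Big|\leq Ct^{-1/2}(1+|x|)^3 .
\end{equation}
By symmetry let $x>0$. If $k_s\leq t_s/4$, then $\Phi_s'\geq t/2$ and $\Phi_s'$ is monotone on $[0,x]$, so the integral is at most $Cx/t$. If $k_s>t_s/4$ and $0<x'\leq x$, then on $[x'/2,x']$
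$$\Phi_s''(y)=\frac{4k_sy}{(1+y^2)^2}\geq \frac{tx'}{2(1+x^2)^2}.$$
This interval contributes at most $C(x'/t)^{1/2}(1+x^2)$. Summing over $x'=2^{-j}x$, $j\geq0$, proves (\ref{prim}). One integration by parts in each variable now gives $|I(k)|\leq Ct^{-T/2}$ for all $k$, which settles the case $|k|>t/4$.

If $|k|\leq t/4$, then $\Phi_0'/t_0$ takes values in $[1/2,1]$, and each of its derivatives is bounded uniformly in $k$ and $t_0$. Repeated integration by parts in $y_0$ gives $|I(k)|\leq Ct^{-T/2-2}$. This applies also to $k=0$, and the bound follows for $1\leq|k|\leq t/4$.
\end{proof}

\begin{lemma}\label{w2}
If $\Lambda>1$ and the schedule is regular, then for every $t\geq1$ there is a $(b,B,t)$-weight with
$$b=Ct^{-T/2-2}e^{-Tt},\qquad B=Ct^{-T/2-1}e^{T(\Lambda-1)t}.$$
The constant is uniform over compact sets of such schedules.
\end{lemma}

\begin{proof}
Let $V$ consist of $0$ and the $T$ shifts $\sigma\lambda$. By regularity and (\ref{bary}), $V$ is the vertex set of a simplex that has $\one$ in its interior. Hence
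$$W(\xi)=\sum_{x\in V}e^{\langle\xi,\one-x\rangle}\geq e^{\|\xi\|/C},\qquad\xi\in\R^T .$$
Each derivative of $W$ is bounded in modulus by a multiple of $W$, so $1/W$ is a Schwartz function. Write $1/W(\xi)=\int e^{-\ii\langle\xi,y\rangle}\chi(y)\,dy$, where $\chi$ is a cyclically invariant Schwartz function. By the definition of $W$, the identity
\begin{equation}\label{simplex}
H(\one)=\sum_{x\in V}\int H(x+\ii y)\chi(y)\,dy
\end{equation}
holds for $H(w)=e^{-\langle\xi,w\rangle}$ and every $\xi\in\R^T$. Differentiating in $\xi$ extends it to $\Pi(w)e^{-\langle\xi,w\rangle}$ for any polynomial $\Pi$. Since $z(w)=1-2\int_0^\infty e^{-\xi}e^{-\xi w}d\xi$, the function $G_k$ is the Laplace transform of a finite signed measure on $[0,\infty)^T$. By Fubini's theorem, (\ref{simplex}) therefore holds for
$$H(w)=\Pi(w)G_k(w)e^{t\sum_s(w_s-1)},\qquad \Pi(w)=\prod_{s=0}^{T-1}\Big(w_s\prod_{j=0}^{T-1}\frac{w_s-\lambda_j}{1-\lambda_j}\Big).$$
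Here $\lambda_j\neq1$ by regularity, and $\Pi(\one)=1$. By cyclic invariance we obtain (\ref{rep}) with
\begin{align*}
\mu_0(dy)&=e^{-Tt}\,e^{\ii t\sum_sy_s}\,\Pi(\ii y)\chi(y)\,dy,\\
\mu_1(dy)&=Te^{T(\Lambda-1)t}\,e^{\ii t\sum_sy_s}\,\Pi(\lambda+\ii y)\chi(y)\,dy .
\end{align*}
Both $\Pi(\ii y)$ and $\Pi(\lambda+\ii y)$ are divisible by $y_0\cdots y_{T-1}$. Lemma \ref{osc}, with $\gamma_s=1$ and with $\gamma_s=p_s$ respectively, gives
\begin{align*}
|h_0(k)-h_0(0)|&\leq Ce^{-Tt}t^{-T/2-2}|k|^2,\\
|h_1(l)-h_1(0)|&\leq Ce^{T(\Lambda-1)t}t^{-T/2}\min\{1,|l|/t\}.
\end{align*}
The result follows from (\ref{fdef}). On a compact set of regular schedules with $\Lambda>1$, the point $\one$ stays uniformly inside the simplex. The seminorms of $\chi$ and the coefficients of $\Pi$ then remain bounded, which gives the uniformity.
\end{proof}

\subsection{The estimator and its risk}

We choose a tail probability $v_n$ and a weight $f$ in one of three ways.
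\begin{itemize}
\item[(I)] If $\Lambda\leq1$: $v_n=n^{-1/(2\rho+1)}$, and $f$ is given by Lemma \ref{w1} a).
\item[(II)] If $\Lambda>1$: $v_n=n^{-1/(2\rho\Lambda+1)}$, and $f$ is given by Lemma \ref{w1} b) with $e^{2T\Lambda t}=nv_n$.
\item[(III)] If $\Lambda>1$ and the schedule is regular: $f$ is given by Lemma \ref{w2}, with
\begin{equation}\label{tdef}
v_n=\psi_n^{1/\rho},\qquad t^2e^{2T\Lambda t}=nv_n .
\end{equation}
\end{itemize}
For any $\Lambda>1$, (\ref{tdef}) implies $t\asymp\log n$ and
\begin{equation}\label{balance}
t^{-T/2-2}e^{-Tt}=\big\{nv_nt^{(T+4)\Lambda-2}\big\}^{-1/(2\Lambda)}\asymp v_n^\rho=\psi_n .
\end{equation}
By substitution, in all three cases $L=O(\log n)$ and
\begin{equation}\label{three}
b+\frac{1+B}{\sqrt{nv_n}}\leq Cv_n^\rho .
\end{equation}

Let $m=T[n/(4T)]$ and $r=\lceil(v_n/2)^{\rho-1}\rceil$. For large $n$ we have $3m+2r\leq n$ and $L^2\leq r$. The first $m$ instants are used to select the level
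$$\widehat u=\inf\Big\{u\geq0:\ \frac1m\sum_{j=1}^m\frac{U_j}{p_j}\indi\{X_j>u\}\leq v_n\Big\}.$$
For a level $u$, let $N_{i,\ell}\in\N^T$ count, by the residue of $j$ modulo $T$, the instants $j\in\{i+1,\ldots,i+\ell\}$ with $U_j=1$ and $X_j>u$. Using sliding blocks, as Robert {\it et al.} (2009) do for complete data, put
\begin{gather*}
\widehat Q_\ell=\frac1m\sum_{i=2m+1}^{3m}f(N_{i,\ell}),\qquad \widehat v=\frac1m\sum_{j=2m+1}^{3m}\frac{U_j}{p_j}\indi\{X_j>u\},\\
\widehat\theta(u)=\frac{\widehat Q_{2r}-\widehat Q_r}{r\,\widehat v}.
\end{gather*}
The last ratio is truncated to $[0,1]$, and is set to $0$ if $\widehat v=0$. The estimator is $\widehat\theta_n=\widehat\theta(\widehat u)$.

\begin{theorem}\label{upper}
In each of the cases (I), (II) and (III), $\sup_{\cC}E|\widehat\theta_n-\theta|\leq Cv_n^\rho$ for large $n$.
\end{theorem}

\begin{proof}
First fix $u$ with $v=\Fb(u)\in[v_n/2,2v_n]$. Then $r\geq v^{\rho-1}$ and $rv\leq Cv_n^\rho$. Let $Q_\ell=P(M_{1,\ell}>u)$. By stationarity $Q_{\ell+1}-Q_\ell=P(X_0>u\geq M_{1,\ell})$, so (C3) gives
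\begin{equation}\label{b1}
\Big|\frac{Q_{2r}-Q_r}{rv}-\theta\Big|\leq 2Krv\leq Cv_n^\rho .
\end{equation}

Let $\ell\in\{r,2r\}$, and let $N^*_{i,\ell}$ be defined like $N_{i,\ell}$, but counting all exceedances. By (C2),
$$E|N^*_{i,\ell}|^2\leq\ell v\{1+2K(1+\ell v)\}\leq Crv .$$
By stationarity, $N^*_{i,\ell}$ has the law of $N^*_{0,\ell}$ shifted cyclically by $i$. Since $T$ divides $m$, it follows that $E\widehat Q_\ell=E\cA f(N^*_{0,\ell})$. Hence, by (\ref{weight}),
\begin{equation}\label{b2}
|E\widehat Q_\ell-Q_\ell|\leq Cb\,rv .
\end{equation}

Adjoining the independent variables $U_j$ does not increase $\beta(j)$. Two variables bounded by $1$ and separated by a time lag $j$ thus have covariance at most $4\beta(j)$. In the variance of $\widehat Q_\ell$ we use the Cauchy--Schwarz inequality for blocks starting at most $3r$ apart, and this covariance bound for the others. This gives
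\begin{equation}\label{v1}
\operatorname{Var}\widehat Q_\ell\leq\frac{CB^2}{n}\big(r^2v+L^2r^{1-a}\big)\leq\frac{CB^2r^2v}{n},
\end{equation}
because $L^2\leq r$ and $r^{-a}\leq v^{a(1-\rho)}\leq v$. Further, $E\widehat v=v$. Using (C2) for lags up to $\lceil1/v\rceil$ and (C1), with $a\geq2$, for larger lags, we get
\begin{equation}\label{v2}
\operatorname{Var}\widehat v\leq Cv/n .
\end{equation}
Considering separately the events $\widehat v\geq v/2$ and $\widehat v<v/2$, we have
$$|\widehat\theta(u)-\theta|\leq2\Big|\frac{\widehat Q_{2r}-\widehat Q_r}{rv}-\theta\Big|+2\Big|\frac{\widehat v}{v}-1\Big| .$$
By (\ref{three})--(\ref{v2}), $E|\widehat\theta(u)-\theta|\leq Cv_n^\rho$, uniformly in the levels considered.

The average that defines $\widehat u$ also satisfies (\ref{v2}). Apply Chebyshev's inequality at two levels where $\Fb$ equals $2v_n/3$ and $3v_n/2$. It shows that $\Fb(\widehat u)\in[2v_n/3,3v_n/2]$, except on an event of probability at most $C/(nv_n)$. Finally, replacing $\widehat u$ by a copy independent of the data after time $2m$ changes the risk by at most $\beta(m)\leq Cn^{-2}$. Both terms are $O(v_n^\rho)$.
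\end{proof}

\subsection{Unknown model parameter}

In model (\ref{model}) we have $\Lambda=(T-1)(1-p)/(Tp)$, so $\Lambda>1$ exactly when $p<(T-1)/(2T-1)$. In that case the schedule is regular. Indeed $p<1/2$, and the matrix whose rows are the shifts of $\lambda$ has the non-zero eigenvalues $(T-1)\lambda_1$ and $-\lambda_1$.

When $p$ is unknown, let $\widehat p$ be the proportion of recorded values among the instants $1\leq j\leq m$ not divisible by $T$, and let $\widehat\Lambda$ be the corresponding mean odds. Let $\widetilde\theta_n$ be the estimator built for the schedule $(1,\widehat p,\ldots,\widehat p)$, using (I) if $\widehat\Lambda\leq1$, (II) if $1<\widehat\Lambda\leq1+n^{-1/4}$ and (III) otherwise. Put $\widetilde\theta_n=0$ if this construction is undefined.

\begin{theorem}\label{plug}
In model (\ref{model}), for every $p\in(0,1)$, $\sup_{\cC}E|\widetilde\theta_n-\theta|\leq C\psi_n$ for large $n$.
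\end{theorem}

\begin{proof}
By Hoeffding's inequality, $|\widehat p-p|\leq\epsilon_n:=n^{-1/2}\log n$ outside an event of probability $O(1/n)$, which we discard. For large $n$ we then use (I) if $\Lambda<1$, (I) or (II) if $\Lambda=1$, and (III) if $\Lambda>1$. Since $\epsilon_n\log n\to0$, the selected $v_n$ is $\psi_n^{1/\rho}(1+o(1))$. By the uniformity in Lemma \ref{w2}, (\ref{three}) holds with a constant that does not depend on $\widehat p$.

Replacing $p$ by $\widehat p$ multiplies $\widehat v$, and the average that defines $\widehat u$, by factors $1+O(\epsilon_n)$. Chebyshev's inequality at the levels where $\Fb$ equals $\frac23\psi_n^{1/\rho}$ and $\frac32\psi_n^{1/\rho}$ therefore gives $\Fb(\widehat u)\in[v_n/2,2v_n]$ with probability $1-O(\psi_n)$. At a cost of $\beta(m)$ we may treat the pair $(\widehat p,\widehat u)$ as independent of the data after time $2m$, and condition on it.

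The bounds (\ref{b1}), (\ref{v1}) and (\ref{v2}) are unchanged. By coupling the Bernoulli variables, the values of $\cA f(k)$ under $p$ and under $\widehat p$ differ by at most $2BL\epsilon_n|k|$. Thus (\ref{b2}) holds with $b+2BL\epsilon_n$ in place of $b$. The additional error is $O((1+BL)\epsilon_n)$, and this is $o((1+B)/\sqrt{nv_n})$ because $\sqrt{v_n}\log^2n\to0$.
\end{proof}

\section{Optimality of the rates}

We now construct two sequences in $\cC$ whose extremal indices differ by a multiple of $\psi_n$ and which cannot be told apart from $O_n$. As in the lower bound of Hall and Welsh (1984) for the tail index, the two models differ only far in the tail. They are moving maxima whose cluster shapes depend on the height.

Let $d\geq2$. A measure $\nu$ on the non-empty subsets $S$ of $\{0,\ldots,d-1\}$ is called {\it admissible} if
$$\int|S|\,d\nu=1,\qquad\int|S|^2d\nu\leq2 .$$
Its mass $\|\nu\|$ then lies in $[1/2,1]$, by the Cauchy--Schwarz inequality. For $0\leq\eta\leq1/2$ the measure $\nu^\eta=(1-2\eta)\delta_{\{0\}}+\eta\delta_{\{0,1\}}$ is admissible and has mass $1-\eta$.

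Fix an admissible $\nu$, $\eta\in[0,1/2]$ and $v_*\in(0,1)$. Consider a Poisson process of {\it storms} $(i,R,S)$, with $i\in\Z$ and height $R>0$, whose intensity at each $i$ is $R^{-2}dR\,\nu_R(dS)$. Here $\nu_R=\nu$ for the {\it high} storms, those with $R>1/v_*$, and $\nu_R=\nu^\eta$ otherwise. A storm covers the instants in $i+S$. With independent uniform variables $E_j$ on $(0,1)$, independent of the storms, put
\begin{equation}\label{X}
Z_j=\max\{R:\ (i,R,S)\text{ covers }j\},\qquad X_j=Z_j+E_j .
\end{equation}

\begin{lemma}\label{storm}
There is an absolute constant $K_0$ such that, if $\big|\|\nu\|-(1-\eta)\big|\leq v_*^\rho$ and $v_*d^{2a}\leq1$, then the sequence (\ref{X}) belongs to $\cC$ for every $K\geq K_0$, with $\theta=\|\nu\|$.
\end{lemma}

\begin{proof}
All constants in this proof are absolute. The sequence is positive and stationary, and $Z_j$ is unit Fr\'echet. The variables $E_j$ make $F$ continuous and exclude ties.

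For $j\geq2$, only high storms can meet both $(-\infty,0]$ and $[j,\infty)$. The expected number of such storms is at most $dv_*$, and is zero if $j\geq d$. Once they are removed, past and future are independent. Hence
\begin{equation}\label{mix}
\beta(j)\leq3dv_*\indi\{j<d\}\leq3j^{-a},\qquad j\geq2,
\end{equation}
which gives (C1).

Let $v=\Fb(u)$. If $u\leq2$, then $v>1/3$, and (C2) and (C3) hold with $K=3$. Let $u>2$. Then $1-e^{-1/u}\leq v\leq1-e^{-1/(u-1)}$, so $C^{-1}\leq uv\leq C$ and $1/(uv)=1+O(v)$. If $X_0$ and $X_j$ both exceed $u$, then $0$ and $j$ are covered by one storm, or by two different storms, of height above $u-1$. Therefore
$$\sum_{j=1}^rP(X_0>u,X_j>u)\leq\frac{2}{u-1}+\frac{r}{(u-1)^2},$$
which gives (C2).

Let $n_r(S)$ be the number of $x\in S$ with $S\cap(x,x+r]=\emptyset$. It lies between $1$ and $|S|$, and equals $1$ if $r\geq d$ or $S=\{0,1\}$. The storms of height above $u$ that cover $0$ and miss $\{1,\ldots,r\}$ have expected number $J/u$, where
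$$J=(1-\gamma)(1-\eta)+\gamma\int n_r\,d\nu\leq1,\qquad\gamma=\min\{1,uv_*\}.$$
They are independent of the storms that meet $\{1,\ldots,r\}$, so
$$P\Big(Z_0>u\geq\bigvee_{j=1}^rZ_j\Big)=(1-e^{-J/u})\,P\Big(\bigvee_{j=1}^rZ_j\leq u\Big)=\frac Ju+O\Big(\frac r{u^2}\Big).$$
This event differs from $\{X_0>u\geq M_{1,r}\}$ only if $u-1<Z_0\leq u$, or if $Z_0>u$ and $u-1<Z_j\leq u$ for some $1\leq j\leq r$. The second case requires two different storms, so the two cases together have probability $O(r/u^2)$. Thus $P(M_{1,r}\leq u\mid X_0>u)=J+O(rv)$.

Let $r\geq v^{\rho-1}$. As $v^\rho\leq rv$, it remains to show that $|J-\theta|\leq Cv^\rho$. We have
$$J-\theta=(1-\gamma)(1-\eta-\theta)+\gamma\int(n_r-1)\,d\nu .$$
The first term vanishes unless $v_*<1/u$, and then its modulus is at most $v_*^\rho\leq Cv^\rho$. The second vanishes unless $r<d$. In that case $v^{\rho-1}<d$, so $v_*\leq d^{-2a}\leq v^{2}$, and the term is at most $uv_*\leq Cv$.
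\end{proof}

The next lemma provides a signed measure that almost disappears under thinning. For a summable sequence $x=(x_j)_{j\geq0}$ and $q\in[0,1]$, write $x^{[q]}_l=\sum_jx_jP(\Bin(j,q)=l)$. For $t\geq1$ define $g_j=g_j(t)$ and $\pi_j$ by
$$\Gamma_t(\zeta)=\sum_{j\geq0}g_j\zeta^j=\Big(\frac{1-\zeta}2\Big)^6\exp\Big(-t\,\frac{1+\zeta}{1-\zeta}\Big),\qquad\pi_j=\frac1t\Big(1+\frac jt\Big)^{-4}.$$

\begin{lemma}\label{coef}
With absolute constants $C$, the following hold for $t\geq1$.
\begin{itemize}
\item[\bf a)] $\sum_j|g_j|(1+j/t)^2\leq C\sqrt t$ and $\sum_j\pi_j(1+j/t)^2\leq2$. Also $g_0=2^{-6}e^{-t}$ and $\sum_jg_j=0$, so that $g^{[0]}=0$.
\item[\bf b)] For $0<q\leq1$, $\ \sum_l(g^{[q]}_l)^2/\pi^{[q]}_l\leq Cte^{-2t(1/q-1)}$.
\end{itemize}
\end{lemma}

\begin{proof}
{\bf a)} In the unit disc the exponential factor has modulus at most $1$. Each differentiation lowers the power of $1-\zeta$ by at most two and produces at most one factor $t$. Hence $|\Gamma_t|\leq1$ and $|\Gamma_t'''|\leq Ct^3$ there, and Parseval's identity gives
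\begin{equation}\label{pars}
\sum_jg_j(t)^2(1+j/t)^6\leq C .
\end{equation}
Since $\sum_j(1+j/t)^{-2}\leq2t$, both inequalities follow, the first by the Cauchy--Schwarz inequality. The two identities follow by taking $\zeta=0$ and $\zeta\uparrow1$.

{\bf b)} The generating function of $g^{[q]}$ is $\Gamma_t(1-q+q\zeta)=q^6e^{-t(1/q-1)}\Gamma_{t/q}(\zeta)$, so
$$g^{[q]}_l=q^6e^{-t(1/q-1)}g_l(t/q).$$
For fixed $l$, the numbers $qP(\Bin(j,q)=l)$ form a probability distribution in $j$. Under it $j+1$ is the time of the $(l+1)$th success, so its mean is less than $(l+1)/q$. As $\pi_j$ is convex and decreasing in $j$, Jensen's inequality gives
$$\pi^{[q]}_l\geq\frac1{qt}\Big(1+\frac{l+1}{qt}\Big)^{-4}\geq\frac{q^7}{16t}\Big(1+\frac{lq}{t}\Big)^{-4}.$$
Now apply (\ref{pars}) with $t/q$ in place of $t$.
\end{proof}

\begin{theorem}\label{lower}
For every schedule, $R_n\geq C^{-1}\psi_n$ for large $n$.
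\end{theorem}

\begin{proof}
We use Le Cam's two-point method. Suppose that two members of $\cC$ have extremal indices $\theta_\pm$ and give laws $P_\pm$ to the data, and let $\mathcal{H}^2=\int(\sqrt{dP_+}-\sqrt{dP_-})^2$. Then
\begin{equation}\label{lecam}
R_n\geq\tfrac12|\theta_+-\theta_-|(1-\mathcal{H}).
\end{equation}
Revealing more information can only increase $\mathcal{H}$. For two Poisson processes on a countable set, with finite intensities $\alpha_\pm$, we have
\begin{equation}\label{pois}
\mathcal{H}^2\leq\sum(\sqrt{\alpha_+}-\sqrt{\alpha_-})^2\leq\sum\frac{(\alpha_+-\alpha_-)^2}{\alpha_++\alpha_-}.
\end{equation}
Below $\varepsilon>0$ is a small constant, and $C$ does not depend on it.

\medskip\noindent{\it The case $\Lambda\leq1$.} In (\ref{X}) take $d=2$, $\eta=1/4$ and $v_*=n^{-1/(2\rho+1)}$. Let $\nu$ be $\nu^{1/4}$ or $\nu^{1/4+\delta}$, where $\delta=\varepsilon v_*^\rho=\varepsilon\psi_n$. For large $n$, Lemma \ref{storm} shows that both sequences are in $\cC$ and that their extremal indices differ by $\delta$. Among the variables that determine $O_n$, only the high storms with $-1\leq i\leq n$ have different laws in the two models. By (\ref{pois}), $\mathcal{H}^2\leq Cnv_*\delta^2=C\varepsilon^2$, and (\ref{lecam}) gives the result.

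\medskip\noindent{\it The case $\Lambda>1$: the two sequences.} Take $v_*=v_n$ and $t$ from (\ref{tdef}), and let $D=\lceil t^2\rceil$ and $d=TD$. For $k\in\N^T$ put $\Delta(k)=\prod_sg_{k_s}$, with positive and negative parts $\Delta^\pm(k)$, and
$$\omega_\pm(k)=\varepsilon t^{-2}\Big\{\prod_s\pi_{k_s}+t^{-T/2}\Delta^\pm(k)\Big\}.$$
Since $|k|/t\leq\prod_s(1+k_s/t)$, Lemma \ref{coef} a) gives $\sum_k|k|^2\omega_\pm(k)\leq C\varepsilon\leq1$ for small $\varepsilon$.

Given $k$, throw for each $s$ a total of $k_s$ balls, independently and uniformly, on the $D$ instants $s,s+T,\ldots,s+(D-1)T$. Let $S(k)$ be the set of occupied instants. Then $E|S(k)|$ is a sum of $T$ bounded terms, each depending on one coordinate of $k$. Since $T\geq2$ and $\sum_jg_j=0$, we get $\sum_k\Delta(k)E|S(k)|=0$. The number $\kappa=\sum_k\omega_\pm(k)E|S(k)|\leq1$ is thus the same for both signs, and the measures
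\begin{equation}\label{nupm}
\nu_\pm=(1-\kappa)\delta_{\{0\}}+\sum_{k\neq0}\omega_\pm(k)\,P(S(k)\in\cdot\,)
\end{equation}
are admissible. From $\sum_k\Delta(k)=0$ and (\ref{balance}),
\begin{equation}\label{sep}
\|\nu_-\|-\|\nu_+\|=\varepsilon t^{-2-T/2}\Delta(0)=\varepsilon2^{-6T}t^{-2-T/2}e^{-Tt}\asymp\varepsilon\psi_n .
\end{equation}
For small $\varepsilon$ this is at most $v_*^\rho=\psi_n$. Also $v_*d^{2a}\to0$. With $\eta=1-\|\nu_+\|$ in both models, Lemma \ref{storm} gives, for large $n$, two members of $\cC$ with $\theta_\pm=\|\nu_\pm\|$.

\medskip\noindent{\it The case $\Lambda>1$: the distance.} Reveal all the $U_j$, all the $E_j$, the storms that are not high, and the high storms produced by the first term of (\ref{nupm}). These have the same law in both models and are independent of the remaining storms, which we generate by throwing balls. Call a ball {\it visible} if it lies on an instant $j$ with $U_j=1$. For each remaining storm with $-d<i\leq n$ and at least one visible ball, reveal $i$, $R$ and the positions of the visible balls. The data $O_n$ are a function of what has been revealed.

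Condition on $\{U_j\}$, and let $q_{i,s}=D^{-1}\sum_{j=0}^{D-1}U_{i+s+jT}$. In a storm at $i$, the balls of class $s$ are visible independently with probability $q_{i,s}$. The pairs $(i,l)$, where $l\neq0$ is the vector of numbers of visible balls, therefore form a Poisson process. The term $k=0$ contributes nothing to $l\neq0$, so the two intensities satisfy
$$(\alpha_+-\alpha_-)(i,l)=v_*\varepsilon t^{-2-T/2}\prod_sg^{[q_{i,s}]}_{l_s},\qquad\alpha_\pm(i,l)\geq v_*\varepsilon t^{-2}\prod_s\pi^{[q_{i,s}]}_{l_s}.$$
Given these pairs, the heights are independent with density $R^{-2}/v_*$ on $(1/v_*,\infty)$, and the visible balls are independent and uniform on the recorded instants of their classes. This conditional law is the same in both models. We apply (\ref{pois}) and Lemma \ref{coef} b), and then average over $\{U_j\}$, to get
$$\mathcal{H}^2\leq C\varepsilon v_*t^{-2}\sum_{-d<i\leq n}E\prod_{s=0}^{T-1}e^{-2t(1/q_{i,s}-1)} .$$
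A factor with $q_{i,s}=0$ is read as $0$, in agreement with $g^{[0]}=0$.

For fixed $i$ the $q_{i,s}$ are independent, and $Dq_{i,s}$ is $\Bin(D,p_{i+s})$. Write $q=q_{i,s}$ and $p'=p_{i+s}$. By convexity $1/q\geq1/p'-(q-p')/p'^2$, and Hoeffding's lemma gives $Ee^{x(q-p')}\leq e^{x^2/(8D)}$. Since $D\geq t^2$,
$$Ee^{-2t(1/q-1)}\leq e^{-2t\lambda_{i+s}}\exp\Big(\frac{t^2}{2Dp'^4}\Big)\leq Ce^{-2t\lambda_{i+s}} .$$
Whatever the phase $i$, we have $\sum_s\lambda_{i+s}=T\Lambda$. Therefore, by (\ref{tdef}),
$$\mathcal{H}^2\leq C\varepsilon\,nv_*t^{-2}e^{-2T\Lambda t}=C\varepsilon .$$
Choose $\varepsilon$ so small that $\mathcal{H}\leq1/2$. The result follows from (\ref{lecam}) and (\ref{sep}).
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let $0<\rho<1$, $a\geq\max\{2,1/(1-\rho)\}$, $K\geq K_0$ and $T\geq2$, and let $R_n$ be the minimax risk over $\cC$.
\begin{itemize}
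\item[\bf a)] In model (\ref{model}), with data $Y_0,\ldots,Y_n$ and $\Lambda=(T-1)(1-p)/(Tp)$,
$$R_n\asymp\begin{cases}
n^{-\rho/(2\rho+1)}, & \dfrac{T-1}{2T-1}\leq p<1,\\[3mm]
\left\{n(\log n)^{(T+4)\Lambda-2}\right\}^{-\rho/(2\rho\Lambda+1)}, & 0<p<\dfrac{T-1}{2T-1}.
\end{cases}$$
For every $p$ the rate is attained by $\widetilde\theta_n$, which uses only the data, $T$ and $\rho$.
\item[\bf b)] For a known schedule in $(0,1]^T$, with data $O_n$, we have $R_n\asymp\psi_n$ if $\Lambda\leq1$ or if the schedule is regular. In the remaining cases, for large $n$,
$$C^{-1}\psi_n\leq R_n\leq Cn^{-\rho/(2\rho\Lambda+1)}.$$
In particular, $R_n$ has the same order as for complete data if and only if the harmonic mean of $p_0,\ldots,p_{T-1}$ is at least $1/2$.
\end{itemize}
\end{theorem}

\begin{proof}
The lower bounds are Theorem \ref{lower}. The upper bound in a) is Theorem \ref{plug}, since $(Y_0,\ldots,Y_n)$ and $O_n$ determine each other. The upper bounds in b) are Theorem \ref{upper}. Complete data correspond to $\Lambda=0$, and the harmonic mean is $1/(1+\Lambda)$.
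\end{proof}

\begin{example}
The theorem measures what a periodic control is worth. Without control, that is, for the constant schedule $(p,\ldots,p)$, the critical recording probability is $1/2$. A control at every second instant lowers it to $1/3$, and a control at every third instant lowers it to $2/5$.

For a given overall proportion of recorded values, however, the constant schedule has the largest harmonic mean. With $T=2$ and $p=1/5$, model (\ref{model}) records $60\%$ of the values. Yet $\Lambda=2$, and the risk is $n^{-\rho/(4\rho+1)}$ up to a logarithmic factor. Recording each value independently with probability $1/2$ keeps only $50\%$ of the values and achieves the complete data rate $n^{-\rho/(2\rho+1)}$.
\end{example}

\begin{remark}
The loss below the critical probability is a worst case statement, but it is not caused by slow mixing. The sequences in the lower bound are $d$-dependent with $d=O(\log^2n)$. By (\ref{mix}), they satisfy $\beta(j)\leq3\exp(-j^\gamma)$ for all $j\geq1$, for any fixed $\gamma\in(0,1/2)$ and large $n$. Theorem \ref{main} therefore remains true if (C1) is replaced by $\beta(j)\leq K\exp(-j^\gamma)$. For $\Lambda>1$, we do not claim the lower bound over classes with a fixed geometric mixing rate or a fixed bound on the cluster size.
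\end{remark}

\begin{thebibliography}{99}
\bibitem{bb} Berghaus, B. and B\"ucher, A. (2018). Weak convergence of a pseudo maximum likelihood estimator for the extremal index. {\it Ann. Statist.} 46, 2307--2335.
\bibitem{dos} De, A., O'Donnell, R. and Servedio, R. (2017). Sharp bounds for population recovery. arXiv:1703.01474.
\bibitem{ff} Ferreira, H. and Ferreira, M. (2022). The stopped clock model. {\it Dependence Modeling} 10; arXiv:2003.09126.
\bibitem{fmt} Ferreira, H., Martins, A.P. and Temido, M.G. (2019). Extremal behaviour of a periodically controlled sequence with imputed values. arXiv:1907.11336.
\bibitem{fs} Ferro, C.A.T. and Segers, J. (2003). Inference for clusters of extreme values. {\it J. R. Stat. Soc. B} 65, 545--556.
\bibitem{gt} Good, I.J. and Toulmin, G.H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. {\it Biometrika} 43, 45--63.
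\bibitem{hh} Hall, A. and H\"usler, J. (2006). Extremes of stationary sequences with failures. {\it Stochastic Models} 22, 537--557.
\bibitem{hw} Hall, P. and Welsh, A.H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. {\it Ann. Statist.} 12, 1079--1084.
\bibitem{hs} Hsing, T. (1993). Extremal index estimation for a weakly dependent stationary sequence. {\it Ann. Statist.} 21, 2043--2071.
\bibitem{ms} Moitra, A. and Saks, M. (2013). A polynomial time algorithm for lossy population recovery. arXiv:1302.1515.
\bibitem{ob} O'Brien, G.L. (1987). Extreme values for stationary and Markov sequences. {\it Ann. Probab.} 15, 281--291.
\bibitem{osw} Orlitsky, A., Suresh, A.T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. {\it Proc. Natl. Acad. Sci. USA} 113, 13283--13288.
\bibitem{psw} Polyanskiy, Y., Suresh, A.T. and Wu, Y. (2017). Sample complexity of population recovery. arXiv:1702.05574.
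\bibitem{pw} Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\bibitem{rvz} Raghunathan, A., Valiant, G. and Zou, J. (2017). Estimating the unseen from multiple populations. arXiv:1707.03854.
\bibitem{rsf} Robert, C.Y., Segers, J. and Ferro, C.A.T. (2009). A sliding blocks estimator for the extremal index. {\it Electron. J. Stat.} 3, 993--1020.
\bibitem{rt} Robinson, M.E. and Tawn, J.A. (2000). Extremal analysis of processes sampled at different frequencies. {\it J. R. Stat. Soc. B} 62, 117--135.
\bibitem{st} Stein, E.M. (1993). {\it Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}. Princeton University Press.
\bibitem{wc} Weissman, I. and Cohen, U. (1995). The extremal index and clustering of high values for derived stationary sequences. {\it J. Appl. Probab.} 32, 972--981.
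\end{thebibliography}

\end{document}
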